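# Portfolio turnpikes under relative performance criteria of multiplicative form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the portfolio turnpike theorem survives competition. In a Black–Scholes market, $N$ players with competition weights below one measure their wealth against the geometric average of the others' wealths. Their relative risk aversions are bounded, stay away from a known floor, and converge at infinity. Suppose that the weights are equal, or that all relative risk aversions are at least one. Then there is an explicit critical interest rate. At or above it, the Nash equilibrium is unique for long horizons, and its portfolios converge to those of the CRRA game. Below it, convergence fails for some utilities that are exactly CRRA outside an arbitrarily small neighborhood of zero, because a player's long-run portfolio can depend on her rivals' risk aversion at zero wealth. When the risk aversions also converge at zero, we compute the long-run portfolios, apart from borderline parameters, in two settings: for two players, and for $N$ players whose risk aversions are at least one and no smaller at zero than at infinity.

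## 1 Introduction

This paper concerns the long-horizon behavior of an investment game. Each of $N\ge2$ players trades in the same complete market until time $T$ and solves

$$\sup_{X^i_T}\ \mathbb E\left[U_i\left(\frac{X^i_T}{(\bar X^i_T)^{\lambda_i}}\right)\right],\qquad \bar X^i_T=\Big(\prod_{j\ne i}X^j_T\Big)^{\frac1{N-1}}.\tag{1}$$

For CRRA utilities, the game was solved by Basak and Makarov [1] with two players and by Lacker and Zariphopoulou [9] with $N$ players. Tanana [11] treats general utilities and identifies the equilibria with the solutions of $N$ equations in $N$ unknowns. She obtains existence and uniqueness when the relative risk aversions are uniformly close to constants, and when they are bounded and the weights $\lambda_i$ are small. In the first case the equilibrium is close to the CRRA equilibrium.

For a single investor, the CRRA solution has a second justification, which needs no uniform closeness. Turnpike theorems say that if a utility resembles a power at large wealth, then the optimal portfolio approaches the CRRA portfolio as $T\to\infty$. The shape of the utility at low wealth is forgotten. This line of work starts with Mossin [10]. For continuous time, see Cox and Huang [4], Huang and Zariphopoulou [8], Dybvig, Rogers and Back [6], Guasoni, Kardaras, Robertson and Xing [7], and Bian and Zheng [2]. In a Black–Scholes market, any positive interest rate suffices.

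We ask whether the CRRA equilibrium is a turnpike for (1). We know of no earlier treatment of this question. Turnpike theorems for differential games, such as that of Cohen and Zitridis [3], concern a different property, namely closeness to the equilibrium of an average-cost game.

The closest earlier idea is due to Cvitanić and Malamud [5]. They show that, in an exchange economy, an agent who does not survive can still influence the long-run portfolios of the others. The reason is that each portfolio is determined under an agent-specific, wealth-weighted measure, and different measures concentrate on different paths. We use the same measures, which also appear in [7] and [11]. In our problem prices are fixed, and the interaction comes from the benchmarks. On the paths that determine a cautious player's portfolio, a bolder rival may be almost ruined. His utility near zero then shapes her benchmark, and her response changes his.

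For arbitrary weights below one, we show that rescaled equilibria accumulate at solutions of a deterministic problem, in which $N$ coupled curves must each touch one parabola from below (Theorem 3.5). We then study this problem when the weights are equal or all relative risk aversions are at least one.

- The turnpike theorem holds for all admissible utilities with given risk aversions at infinity if and only if the interest rate is at least an explicit number $\rho^*$. In that case the equilibrium is unique at long horizons, without either smallness condition of [11] (Theorem 4.2).
- Suppose that the risk aversions are at least one and have limits at zero no smaller than those at infinity. Then, for almost all parameters, each player's portfolio converges to her portfolio in a modified CRRA game. In that game a specific set of rivals use their risk aversions at zero (Theorem 4.5).
- For two players we give closed formulas, provided that the bolder player's risk aversion converges at zero. There is a regime in which the cautious player's limit depends only on her rival's limit, his weight and the interest rate (Theorem 4.6).

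We do not solve the limit problem when unequal weights are combined with risk aversions below one.

Section 2 describes the model, Section 3 derives the limit problem, and Section 4 states the results obtained by solving it. Appendix A contains a Laplace estimate, Appendix B the structure of the limit problem, and Appendix C the proofs for Section 4.

## 2 Model

The market has one stock with constant coefficients, driven by a Brownian motion $W$ in its augmented filtration. The interest rate is $r_f\ge0$ and the market price of risk is $\theta>0$. We choose the unit of time so that $\theta=1$. In this unit the interest rate is

$$\rho=r_f/\theta^2\ge0 .$$

Put $B_t=W_t+t$. On $[0,T]$, $B$ is a Brownian motion under the martingale measure $\mathbb Q$, whose density is $Z=\exp(-B_T+T/2)$. A positive self-financing wealth process satisfies

$$dX_t/X_t=\rho\,dt+\pi_t\,dB_t .$$

We call $\pi_t$ the *exposure*. It is the proportion of wealth in the stock, divided by the log-optimal proportion.

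Player $i\in\mathcal N=\{1,\dots,N\}$ has initial wealth $x_0^i>0$. As in [11], a *Nash equilibrium* is a profile of strictly positive attainable terminal wealths in which each player attains a finite supremum in (1), taken over nonnegative self-financing wealth processes. Set

$$\mu_i=\frac{\lambda_i}{N-1},\qquad \kappa_i=\frac{\mu_i}{1+\mu_i},\qquad K=\sum_j\kappa_j,\qquad R_i(x)=-\frac{xU_i''(x)}{U_i'(x)} .$$

The following assumption is in force throughout.

**Assumption 2.1.** For every $i$, $\lambda_i\in[0,1)$, $U_i\in C^2(0,\infty)$, $U_i'>0$, and

$$\kappa_i<\inf R_i\le\sup R_i<\infty .$$

The limit $r_i=\lim_{x\to\infty}R_i(x)$ exists.

The lower bound on $R_i$ is that of [11, Assumption 3.3]. Note that $N\kappa_i<1$, so $K<1$. We normalize $U_i'(1)=1$, and write $r_i^0=\lim_{x\to0}R_i(x)$ when this limit exists. The corresponding *effective risk tolerances* are

$$\tau_i=\frac{1-\kappa_i}{r_i-\kappa_i},\qquad \tau_i^0=\frac{1-\kappa_i}{r_i^0-\kappa_i}.$$

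For $a\in[0,\infty)^N$, define

$$\beta(a)=1-K+\sum_j\kappa_ja_j,\qquad \sigma(a)=\frac{\sum_ja_j}{\beta(a)},\qquad \alpha_i(a)=a_i+\kappa_i(1-a_i)\sigma(a).\tag{2}$$

If $R_i\equiv r_i$ for all $i$, the equilibrium exposures are the constants

$$A_i=\alpha_i(\tau);$$

see [9] and [11, Section 4.1].

For a point or compact interval $I$, we write $\pi^i\to I$ if the following holds. For every initial wealth vector, every sequence $T_n\to\infty$ and every choice of equilibria with horizons $T_n$, the exposures $\pi^{i,n}$ of player $i$ satisfy

$$\sup_{t\le t_0}\operatorname{dist}(\pi^{i,n}_t,I)\to0\quad\text{a.s., for every }t_0<\infty .$$

The *turnpike property* is the statement that $\pi^i\to A_i$ for all $i$.

## 3 Characterization of long-horizon limits

We start from [11, Theorem 3.7]. It applies because $Z$ has moments of all orders, and because the interest rate only replaces $x_0^i$ by $x_0^ie^{\rho T}$.

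**Theorem 3.1** (Tanana). *Strictly positive terminal wealths form a Nash equilibrium if and only if there are constants $C^i>0$ such that, for all $i$,*

$$U_i'\left(\frac{X_T^i}{(\bar X_T^i)^{\lambda_i}}\right)=C^iZ(\bar X_T^i)^{\lambda_i},\qquad \mathbb E^{\mathbb Q}[X_T^i]=x_0^ie^{\rho T}.\tag{3}$$

We rewrite (3) in terms of growth rates. The function $\psi_i(w)=-\ln U_i'(e^{(1+\mu_i)w})-\mu_iw$ vanishes at zero and has derivative

$$\psi_i'(w)=\frac{R_i(e^{(1+\mu_i)w})-\kappa_i}{1-\kappa_i}.$$

Hence the inverses $\phi_i=\psi_i^{-1}$ satisfy $c\le\phi_i'\le C$ for some constants $0<c\le C$, and $\phi_i'(\infty)=\tau_i$. If all $R_i\ge1$, we take $C=1$.

Let $\mathcal P$ be the set of $N$-tuples $f$ of functions on $\mathbb R$ that vanish at zero and have difference quotients in $[c,C]$. It is compact for locally uniform convergence. It contains the tuples $\phi^T$ given by $\phi_i^T(x)=\phi_i(Tx)/T$.

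Put $y^i=T^{-1}\ln X_T^i$ and $u=B_T/T$. After taking logarithms, the first condition in (3) becomes

$$y^i=\kappa_is+f_i(z^i-\kappa_is),\qquad s=\sum_jy^j,\tag{4}$$

with $f=\phi^T$, $z=u\mathbf 1-d$ and $d^i=\frac12+T^{-1}\ln C^i$. We use the maximum norm on $\mathbb R^N$.

**Lemma 3.2.** *For $f\in\mathcal P$ and $z\in\mathbb R^N$, system (4) has a unique solution $y=Y_f(z)$. The map $Y_f$ is a bijection with $Y_f(0)=0$. Both $Y_f$ and its inverse are $L$-Lipschitz, with $L$ independent of $f$. If $f_n\to f$ in $\mathcal P$, then $Y_{f_n}\to Y_f$ locally uniformly.*

*Proof.* Summing (4) gives

$$(1-K)s-\sum_jf_j(z^j-\kappa_js)=0 .$$

The left side has difference quotients in $s$ of at least $1-K$. So it has a unique root, and this root determines $y$. Replacing $(f,z)$ by $(\tilde f,\tilde z)$ moves the root by at most

$$(1-K)^{-1}\sum_j\big|\tilde f_j(\tilde z^j-\kappa_js)-f_j(z^j-\kappa_js)\big| .$$

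This gives the Lipschitz bound and the convergence. The inverse is $z^i=\kappa_is+f_i^{-1}(y^i-\kappa_is)$, which is also uniformly Lipschitz. ∎

The equilibria with horizon $T$ therefore correspond to the solutions $d$ of

$$h_T^i(d):=\frac1T\ln\mathbb E^{\mathbb Q}\exp\Big(T\,Y^i_{\phi^T}\big(\tfrac{B_T}{T}\mathbf 1-d\big)\Big)=\rho+\frac{\ln x_0^i}{T},\qquad i\in\mathcal N.\tag{5}$$

The map $h_T$ is a rescaling of the map $h$ of [11].

**Lemma 3.3.** *Equation (5) has a solution for every $T$ and $x_0$. For fixed $x_0$, its solutions are bounded uniformly in $T\ge1$.*

*Proof.* The exponent in (5) differs from $TY^i_{\phi^T}(-d)$ by at most $L|B_T|$. Also,

$$1/\mathbb E^{\mathbb Q}e^{-L|B_T|}\le\mathbb E^{\mathbb Q}e^{L|B_T|}\le2e^{L^2T/2}.$$

Thus $\|h_T(d)-Y_{\phi^T}(-d)\|\le L^2/2+T^{-1}\ln2$, and Lemma 3.2 gives the bound on solutions. In the variable $y=Y_{\phi^T}(-d)$, the map $h_T$ is the identity plus a bounded continuous map. By Brouwer's theorem it is onto. ∎

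A *limit profile* is a limit $f$ of $\phi^{T_n}$ along some sequence $T_n\to\infty$. It satisfies $f_i(x)=\tau_ix$ for $x\ge0$. If $r_i^0$ exists, it also satisfies $f_i(x)=\tau_i^0x$ for $x\le0$. Define

$$p(u)=\rho+\tfrac12u^2,\qquad \ell_b(u)=\rho+bu-\tfrac12b^2=p(u)-\tfrac12(u-b)^2 .$$

When $B_T=uT$, the constant exposure $b$ has growth rate $\ell_b(u)$, and $p(u)$ is the best such rate.

**Definition 3.4.** Let $f$ be a limit profile. A vector $d$ *solves the limit problem* for $f$ if $y(u)=Y_f(u\mathbf 1-d)$ satisfies, for every $i$,

$$y^i\le p\ \text{ on }\mathbb R,\qquad \Gamma_i:=\{u:y^i(u)=p(u)\}\ne\emptyset .$$

The *contact sets* $\Gamma_i$ are compact, since $y$ is Lipschitz.

**Theorem 3.5.** *Fix $x_0$, let $T_n\to\infty$, and let $d_n$ solve (5) with horizon $T_n$. Then $(\phi^{T_n},d_n)$ has a convergent subsequence. Along any such subsequence, with limit $(f,d)$, the vector $d$ solves the limit problem for $f$, and*

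$$\sup_{t\le t_0}\operatorname{dist}\big(\pi_t^{i,n},\operatorname{conv}\Gamma_i\big)\to0\quad\text{a.s., for all }i\text{ and }t_0 .$$

*Proof.* The first claim follows from Lemma 3.3 and the compactness of $\mathcal P$. Pass to a convergent subsequence and put $y_n(u)=Y_{\phi^{T_n}}(u\mathbf 1-d_n)$. Lemma A.1 and (5) give $\max_u\,(y^i(u)-u^2/2)=\rho$. So $d$ solves the limit problem.

For $t<T_n$, we have $X^i_t=e^{-\rho(T_n-t)}\mathbb E^{\mathbb Q}[X^i_{T_n}\mid\mathcal F_t]$. Up to a deterministic factor, this is the total mass, at $b=B_t$, of the measure

$$\exp\Big(T_ny_n^i(u)-\frac{(T_nu-b)^2}{2(T_n-t)}\Big)\,du.\tag{6}$$

Let $\nu^{i,n}_{t,b}$ be (6) normalized to a probability. By Itô's formula, the exposure is the logarithmic derivative of the mass in $b$:

$$\pi_t^{i,n}=\int\frac{T_nu-B_t}{T_n-t}\,\nu^{i,n}_{t,B_t}(du).$$

By Lemma A.1, the distance from the mean of $\nu^{i,n}_{t,b}$ to $\operatorname{conv}\Gamma_i$ tends to zero, uniformly for bounded $(t,b)$. The paths of $B$ are bounded on $[0,t_0]$, so the claim follows. ∎

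By the usual subsequence argument, $\pi^i\to I$ whenever $\Gamma_i\subset I$ for every limit profile and every solution of its limit problem.

## 4 Solving the limit problem

From now on we also make the following assumption.

**Assumption 4.1.** One of two cases holds.

- *Case I:* $\lambda_1=\dots=\lambda_N$.
- *Case II:* $R_i(x)\ge1$ for all $i$ and all $x>0$.

Put $\gamma_i=\kappa_i(1-\tau_i)$, which has the sign of $\lambda_i(r_i-1)$. We call player $i$ *responsive* if $\gamma_i\ne0$. A negative $\gamma_i$ can occur only in Case I. Define the affine functions

$$g_j=\ell_{A_j}-\kappa_j\sum_k\ell_{A_k}=(1-N\kappa_j)\rho+\tilde g_j,$$

where

$$\tilde g_j(u)=\tfrac12\Big[(1-N\kappa_j)u^2-(u-A_j)^2+\kappa_j\sum_k(u-A_k)^2\Big].\tag{7}$$

In the CRRA equilibrium, the argument of $U_j$ in (1) grows at the rate $(1+\mu_j)g_j(u)$ when $B_T=uT$.

### 4.1 The critical interest rate

For a responsive player $i$ and a nonempty set $S\subset\mathcal N\setminus\{i\}$, let

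$$\underline A_i^S=\begin{cases}\alpha_i(\tau\mathbf 1_{S^c}),&\gamma_i>0,\\ 1,&\gamma_i<0,\end{cases}\qquad m_i^S=\frac{A_i+\underline A_i^S}{2}.$$

Here $\tau\mathbf 1_{S^c}$ is $\tau$ with the coordinates in $S$ set to zero. With the convention $\max\emptyset=-\infty$, define

$$\rho^*=\max_{i,S}\ \frac{-\sum_{j\in S}\tilde g_j(m_i^S)}{\sum_{j\in S}(1-N\kappa_j)}.\tag{8}$$

This number depends only on the weights $\lambda_i$ and the limits $r_i$.

**Theorem 4.2.** *Fix Case I or Case II, and fix weights $\lambda_i$ and limits $r_i$ allowed in that case. Consider the utilities that satisfy Assumption 2.1 with these limits and belong to that case.*

1. *Let $\rho\ge\rho^*$. Then $\pi^i\to A_i$ for all such utilities and all $i$. Moreover, for each choice of utilities and initial wealths, the Nash equilibrium is unique for all sufficiently large $T$.*
2. *Let $0\le\rho<\rho^*$ and $\varepsilon>0$. Then there are such utilities, with $R_i\equiv r_i$ on $[\varepsilon,\infty)$, that have the following property. For every $x_0$ there are $\delta,T_0>0$ such that every equilibrium with horizon $T\ge T_0$ satisfies $\max_i|\pi_0^i-A_i|\ge\delta$.*

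This and the other results of the section are proved in Appendix C.

**Remark 4.3.** Weak competition can destroy the turnpike property, while strong competition restores it.

Let all $r_i>1$, and let the weights tend to zero through positive values. Then $A_i$ and $m_i^S$ tend to $1/r_i$, so

$$\rho^*\to\max_{i\ne j}\frac{r_i-2r_j}{2r_ir_j^2}.$$

At zero interest and for small positive weights, part 1 therefore applies if $\max r_i<2\min r_i$, and part 2 applies if $\max r_i>2\min r_i$.

Now let all $r_i>1/N$, and let a common weight tend to one. In Case I, (2) gives $1-\alpha_i(a)=(1-a_i)(1-K)/\beta(a)$. Hence all $A_j$ and $m_i^S$ are $1+O(1-K)$. By (7), every ratio in (8) tends to $-1/2$. So part 1 eventually applies for all $\rho\ge0$.

Some players follow the turnpike at every interest rate.

**Proposition 4.4.** *We have $\pi^i\to A_i$ if player $i$ is not responsive. In Case I, the same holds if $r_i=\min_jr_j$.*

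### 4.2 Higher risk aversion at low wealth

Suppose that all the limits $r_i^0$ exist. Let $\tau^S$ have coordinates $\tau_j^0$ for $j\in S$ and $\tau_j$ otherwise. For $S\subset\mathcal N\setminus\{i\}$ and $e\in\mathbb R^N$, put

$$\Phi_i^S(e)=\frac{\gamma_i}{\beta(\tau^S)}\sum_{j\in S}\Big(1-\frac{\tau_j^0}{\tau_j}\Big)\Big[e_j-\kappa_j\sum_ke_k-g_j\Big(\frac{A_i+\alpha_i(\tau^S)}2\Big)\Big].$$

**Theorem 4.5.** *In Case II, suppose that $r_i^0$ exists and $r_i^0\ge r_i$ for every $i$. Then the system*

$$e_i=\max_{S\subset\mathcal N\setminus\{i\}}\Phi_i^S(e),\qquad i\in\mathcal N,\tag{9}$$

*has exactly one solution, and*

$$\pi^i\to\operatorname{conv}\{\alpha_i(\tau^S):S\text{ attains the }i\text{-th maximum in (9)}\}.$$

*For each $\rho\ge0$ and Lebesgue-almost every such $(\lambda,r,r^0)$, each maximum is attained by a single set $S_i$. In that case $\pi^i\to\alpha_i(\tau^{S_i})$.*

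Thus player $i$ eventually invests as in the CRRA game in which the rivals in $S_i$ have their zero-wealth risk aversions. The set $S_i$ may depend on $i$, so different players may act as if they were in different CRRA games.

### 4.3 Two players

Let $N=2$, and label the players so that $A_1\le A_2$. Formula (2) reads

$$A_1=\frac{r_2+\lambda_1(r_1-1)}{r_1r_2-\lambda_1\lambda_2(r_1-1)(r_2-1)}.$$

Let $A_1^0=\alpha_1(\tau_1,\tau_2^0)$ be the same expression with $r_2^0$ in place of $r_2$. Let $u_*$ be the unique root in $(-\infty,A_2)$ of

$$(A_2-u)^2=(1-\lambda_2)(u^2+2\rho).$$

For $\rho=0$, it is $u_*=A_2/(1+\sqrt{1-\lambda_2})$. Finally, put

$$\Delta=2(1-\lambda_2)\rho+A_2(A_1+A_1^0-A_2)-\lambda_2A_1A_1^0 .$$

**Theorem 4.6.** *In Case I or Case II, let $N=2$ and $A_1\le A_2$, and suppose that $r_2^0$ exists. Then $\pi^2\to A_2$. For player 1:*

1. *If $A_1^0\ge A_1$, then $\pi^1\to\operatorname{median}(A_1,u_*,A_1^0)$.*
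2. *If $A_1^0<A_1$, then $\pi^1\to A_1$ when $\Delta>0$, and $\pi^1\to A_1^0$ when $\Delta<0$. When $\Delta=0$, we have $\pi^1\to[A_1^0,A_1]$.*

**Example 4.7.** Take $\rho=0$, $\lambda_1=\lambda_2=\lambda=9/25$, $r_2=1$ and $r_1\ge5$. Then

$$A_2=1,\qquad A_1=\lambda+\frac{1-\lambda}{r_1}<\frac12,\qquad u_*=\frac59 .$$

If $r_2^0>1$, then $A_1^0<A_1$ and $\Delta<0$. So $\pi^1\to A_1^0$, and the turnpike property fails.

If $r_2^0=1/2$, then

$$A_1^0=\frac{1+2\lambda(r_1-1)}{1+(1+\lambda^2)(r_1-1)}\ge\frac{2\lambda}{1+\lambda^2}>\frac59 .$$

So $\pi^1\to5/9$ for every $r_1\ge5$. Her long-run portfolio does not depend on her own risk aversion, even if her utility is exactly CRRA.

In both cases the low-wealth states are negligible under $\mathbb P$. Indeed, $B_T/T\to1=A_2$, and the proof of Theorem 4.6 shows that the arguments of both utilities grow exponentially for $u$ near $A_2$.

## Appendix A. A Laplace estimate

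**Lemma A.1.** *Let $T_n\to\infty$, $\phi^{T_n}\to f$ and $d_n\to d$, where the $d_n$ need not solve (5). Put $\Lambda(u)=Y_f^i(u\mathbf 1-d)-u^2/2$. Then $h^i_{T_n}(d_n)\to\max\Lambda$. For every bounded sequence $(t_n,b_n)$ with $t_n\ge0$ and every open set $O\supset\arg\max\Lambda$, the measures defined from (6) satisfy*

$$\int_{O^c}(1+|u|)\,\nu^{i,n}_{t_n,b_n}(du)\to0 .$$

*Proof.* Write the exponent in (6) as $T_n\Lambda_n(u)$, and put $M=\max\Lambda$. By Lemma 3.2, $\Lambda_n\to\Lambda$ locally uniformly, and $\Lambda_n(u)\le C_1-u^2/4$ for some constant $C_1$ and all large $n$.

Consequently, there is $\delta>0$ such that $\Lambda_n\le M-\delta$ on $O^c$ for large $n$. For each $\varepsilon>0$ and large $n$, we also have $\Lambda_n\le M+\varepsilon$ everywhere, and $\Lambda_n\ge M-\varepsilon$ on a fixed interval. The integrals $\int(1+|u|)e^{\Lambda_n}du$ are bounded by a constant $C_2$. Therefore

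$$c_\varepsilon e^{T_n(M-\varepsilon)}\le\int e^{T_n\Lambda_n}du\le C_2e^{(T_n-1)(M+\varepsilon)},\qquad \int_{O^c}(1+|u|)e^{T_n\Lambda_n}du\le C_2e^{(T_n-1)(M-\delta)},$$

with $c_\varepsilon>0$. Taking $\varepsilon<\delta$ gives the second claim. For the first, take $t_n=b_n=0$. Then $\exp(T_nh^i_{T_n}(d_n))$ is a constant multiple of $\sqrt{T_n}\int e^{T_n\Lambda_n}du$, and we let $\varepsilon\downarrow0$. ∎

## Appendix B. Structure of the limit problem

For $f\in\mathcal P$ and $d\in\mathbb R^N$, consider the following functions of $u$:

$$y=Y_f(u\mathbf 1-d),\qquad s=\sum_jy^j,\qquad \xi_j=u-d^j-\kappa_js,\qquad w^j=y^j-\kappa_js=f_j(\xi_j).$$

They satisfy $\sum_jw^j=(1-K)s$. The next lemma is the main reason for Assumption 4.1.

**Lemma B.1.** *The difference quotients of every $w^i$ and $y^i$ are bounded below by a positive constant.*

*Proof.* Take two values of $u$. Let $a_j\in[c,C]$ be the difference quotient of $f_j$ between the two values of $\xi_j$, chosen arbitrarily if these coincide. The difference quotient of $s$ is then $\sigma(a)>0$. That of $w^i$ is

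$$a_i\big(1-\kappa_i\sigma(a)\big)=\frac{a_i}{\beta(a)}\Big(1-\sum_j\big[(1-a_j)\kappa_j+a_j\kappa_i\big]\Big).$$

Each square bracket is at most $\max_k\kappa_k<1/N$. In Case I this holds because the $\kappa_j$ are equal, and in Case II because $a_j\le1$. Finally, $y^i=w^i+\kappa_is$. ∎

Applied to linear $f$, the lemma shows that $A_j>0$, that $A_1^0>0$ in Section 4.3, and that

$$g_j'=\tau_j\big(1-\kappa_j\sigma(\tau)\big)>0.\tag{10}$$

Now let $f$ be a limit profile. Let $\zeta_j$ be the unique zero of $w^j$, and put $\zeta=\max_j\zeta_j$. We say that player $j$ is *behind* at $u$ if $u<\zeta_j$, or equivalently if $\xi_j(u)<0$.

Let $\hat y,\hat s,\hat w$ be the functions obtained from the same $d$ and the linear tuple $x\mapsto\tau_jx$. Since $\hat y^j$ is affine with slope $A_j$, we can write

$$\hat y^j=\ell_{A_j}-e_j,\qquad \hat w^j=g_j-e_j+\kappa_jE,\qquad E=\sum_ke_k .$$

By Lemma 3.2, $d\mapsto e$ is an affine bijection. Put $\eta=s-\hat s$. Then

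$$\tau_j\xi_j=\hat w^j-\kappa_j\tau_j\eta.\tag{11}$$

On $[\zeta,\infty)$ nobody is behind, so $y=\hat y$ and $\eta=0$ there. For $a\in[0,\infty)^N$, define the affine function

$$\eta_a(u)=\frac1{\beta(a)}\sum_j\Big(1-\frac{a_j}{\tau_j}\Big)\big(e_j-\kappa_jE-g_j(u)\big).\tag{12}$$

We will use the following elementary fact. If $\chi$ is affine with slope $b-A_i$, then

$$\max_u\big[\chi(u)-\tfrac12(u-A_i)^2\big]=\chi\Big(\frac{A_i+b}2\Big),\quad\text{attained only at }u=b.\tag{13}$$

**Lemma B.2.** *For every $d$, $i$ and $a$,*

$$\kappa_is+\tau_i\xi_i-p=\gamma_i\eta-\tfrac12(u-A_i)^2-e_i,\tag{14}$$

$$\beta(a)(\eta-\eta_a)=\sum_j(w^j-a_j\xi_j).\tag{15}$$

*If $a_i=\tau_i$, then $\gamma_i\eta_a$ has slope $\alpha_i(a)-A_i$.*

*Proof.* By (11), $\kappa_is+\tau_i\xi_i=\hat y^i+\gamma_i\eta$, which is (14). For (15), subtract the two identities

$$\sum_jw^j=\sum_j\hat w^j+(1-K)\eta,\qquad \sum_ja_j\xi_j=\sum_j\frac{a_j}{\tau_j}\hat w^j-\eta\sum_j\kappa_ja_j .$$

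By (10) and (12), the slope of $\eta_a$ is $\sigma(a)-\sigma(\tau)$. The last claim now follows from (2). ∎

**Lemma B.3.** *Let $d$ solve the limit problem. Then, for every $i$:*

1. *$\Gamma_i\subset(\zeta_i,\infty)$.*
2. *The set $\Gamma_i$ is the set of maximizers in*

$$e_i=\max_u\big[\gamma_i\eta(u)-\tfrac12(u-A_i)^2\big].\tag{16}$$

3. *If $\gamma_i=0$ or $\zeta_i=\zeta$, then $e_i=0$ and $\Gamma_i=\{A_i\}$.*

*Proof.* We have $s\le Np$ and $p\ge0$. Let $u\in\Gamma_i$. Comparing right difference quotients of $y^i$ and $p$ gives $u>0$, by Lemma B.1. Hence $w^i(u)\ge(1-N\kappa_i)p(u)>0$, which proves 1.

Where $\xi_i\ge0$, the left side of (14) equals $y^i-p$. Where $\xi_i<0$, it is less than $\kappa_is-p\le0$. Together with 1, this proves 2.

Claim 3 follows from (16) if $\gamma_i=0$. If $\zeta_i=\zeta$, every maximizer in (16) lies in $(\zeta,\infty)$, where $\eta=0$. It is then a local maximizer of $-(u-A_i)^2$, so it equals $A_i$. ∎

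## Appendix C. Proofs for Section 4

*Proof of Theorem 4.2.* The inequality $\rho\ge\rho^*$ means that

$$\sum_{j\in S}g_j(m_i^S)\ge0\quad\text{for all responsive }i\text{ and all nonempty }S\subset\mathcal N\setminus\{i\}.\tag{17}$$

Assume (17) in Steps 1–3.

We first note that $\underline A_i^S<A_i$. If $\gamma_i>0$, this follows from Lemma B.2, because $\eta_a$ is strictly decreasing for $a=\tau\mathbf 1_{S^c}$. If $\gamma_i<0$, it follows from (10) and

$$1-A_i=(1-\tau_i)\big(1-\kappa_i\sigma(\tau)\big).\tag{18}$$

Taking $S=\{j\}$ in (17) and using (10), we obtain

$$g_j(A_i)>0\quad\text{for all responsive }i\text{ and all }j\ne i.\tag{19}$$

Let $d$ solve the limit problem for some limit profile, and choose $k$ with $\zeta_k=\zeta$. By Lemma B.3, $e_k=0$ and $A_k>\zeta$.

**Step 1: $E\ge0$.** Suppose that $E<0$, and let $J=\{j:e_j<0\}$. This set is nonempty, does not contain $k$, and consists of responsive players. Evaluating the bracket in (16) at $u=\max(\zeta,A_j)$ gives

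$$-e_j\le\tfrac12\big((\zeta-A_j)^+\big)^2 .$$

In particular, $b:=\min_{j\in J}A_j<\zeta$. Consider the concave function

$$F(u)=g_k(u)-\frac{\kappa_k}2\sum_{j\in J}\big((u-A_j)^+\big)^2 .$$

Since $\hat w^k(\zeta)=0$, we have $g_k(\zeta)=-\kappa_kE\le-\kappa_k\sum_{j\in J}e_j$. Thus $F(\zeta)\le0$.

On the other hand, $F(b)=g_k(b)>0$ by (19), and $F(A_k)\ge(1-N\kappa_k)p(A_k)>0$ by (7). As $b<\zeta<A_k$, this contradicts concavity.

**Step 2: Convergence.** Put $u_i=\min\Gamma_i$. We show, by induction in order of decreasing $u_i$, that $e_i\le0$, with strict inequality if $i$ is responsive and $u_i<\zeta$.

If $\gamma_i=0$ or $u_i\ge\zeta$, then (16) gives $e_i\le0$. Otherwise, let $S$ be the set of players who are behind at $u_i$. Then $k\in S$ and $i\notin S$. Each $j\in S$ has $u_j>\zeta_j>u_i$, so $e_j\le0$ by the induction hypothesis.

Suppose that $\gamma_i>0$, and take $a=\tau\mathbf 1_{S^c}$. At $u_i$, the terms on the right of (15) are negative for $j\in S$ and zero otherwise. So $\eta(u_i)<\eta_a(u_i)$. By (16), (13), Step 1 and (17),

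$$e_i<\gamma_i\eta_a(m_i^S)=\frac{\gamma_i}{\beta(a)}\sum_{j\in S}\big(e_j-\kappa_jE-g_j(m_i^S)\big)\le0 .$$

Suppose instead that $\gamma_i<0$. Then all $\kappa_j$ equal some $\kappa>0$. Since $\xi_k(u_i)<0$, identity (11) gives

$$\kappa\tau_k\eta(u_i)>\hat w^k(u_i)=g_k(u_i)+\kappa E\ge g_k(u_i).$$

Hence $\gamma_i\eta(u_i)<\chi(u_i)$, where $\chi=(1-\tau_i)g_k/\tau_k$. By (10) and (18), $\chi$ has slope $1-A_i$. Since $\tau_i>1$, (16), (13) and (17) give $e_i<\chi(m_i^{\{k\}})\le0$. This completes the induction.

As $E\ge0$, we conclude that $e=0$, and that $u_i\ge\zeta$ for every responsive $i$. By (16), $\Gamma_i=\{A_i\}$ for all $i$. Theorem 3.5 now gives $\pi^i\to A_i$.

**Step 3: Uniqueness.** Suppose that $d_n\ne d_n'$ both solve (5), with the same $x_0$ and with horizons $T_n\to\infty$. Pass to a subsequence along which $\phi^{T_n}$, $d_n$ and $d_n'$ converge. By Step 2, both $d_n$ and $d_n'$ tend to the vector $d$ for which $e=0$.

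By [11, Proposition 3.10], $h_{T_n}$ is $C^1$ and may be differentiated under the expectation. At a point $\tilde d$, this gives

$$-\partial_jh^i_{T_n}(\tilde d)=\int M_{ij}(a(u))\,\nu^{i,n}_{0,0}(du),\qquad M_{ij}(a)=a_i\mathbf 1_{i=j}+\frac{\kappa_i(1-a_i)a_j}{\beta(a)}.$$

Here $a_j(u)=\phi_j'(T_n\xi_j(u))$, and both $\xi_j$ and the measure are computed from $(\phi^{T_n},\tilde d)$. The integrand is uniformly bounded.

By the mean value theorem, for each $i$ there is a point $\tilde d_{n,i}$ on the segment from $d_n$ to $d_n'$ such that

$$\nabla h^i_{T_n}(\tilde d_{n,i})\cdot(d_n-d_n')=0.$$

These points tend to $d$. By Lemma A.1, the corresponding measures concentrate at $A_i$.

In the limit problem, $\xi_i(A_i)>0$ by Lemma B.3. Hence $a_i\to\tau_i$ uniformly near $A_i$. If $i$ is responsive, then $w^j(A_i)=g_j(A_i)>0$ for $j\ne i$ by (19), so also $a_j\to\tau_j$ uniformly near $A_i$. If $i$ is not responsive, then $\kappa_i(1-a_i)\to0$ there. In both cases, $M_{ij}(a(u))\to M_{ij}(\tau)$ uniformly near $A_i$.

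The matrix with rows $-\nabla h^i_{T_n}(\tilde d_{n,i})$ thus converges to $M(\tau)$. This is the matrix of $Y_f$ for the linear tuple $f_j(x)=\tau_jx$, so it is invertible by Lemma 3.2. Hence $d_n=d_n'$ for large $n$, a contradiction. Part 1 is proved.

**Step 4: Failure below $\rho^*$.** Suppose that (17) fails for a pair $(i,S)$. We choose $\tau^0$, equal to $\tau$ outside $S$, as follows.

- If $\gamma_i>0$, let $\tau_j^0=\omega\tau_j$ on $S$, with $\omega\in(0,1)$ small.
- If $\gamma_i<0$, then $m_i^S$ does not depend on $S$, so we may take $S=\{j\}$. Let $\tau_j^0=\omega\tau_j$, with $\omega>1$ large.

As $\omega\to0$ in the first case and $\omega\to\infty$ in the second, $\alpha_i(\tau^0)\to\underline A_i^S$. We can therefore fix $\omega$ so that

$$\sum_{j\in S}g_j(m)<0,\qquad\text{where } m=\tfrac12\big(A_i+\alpha_i(\tau^0)\big).$$

In both cases $\gamma_i(1-\omega)>0$.

Let $R_j$ be continuous and monotone, equal to $r_j$ on $[\varepsilon,\infty)$, and equal to $\kappa_j+(1-\kappa_j)/\tau_j^0$ near zero. The resulting utilities satisfy Assumption 2.1. In Case II only $\omega<1$ occurs, so $R_j\ge r_j\ge1$.

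Let $d$ be any solution of the limit problem. We have $w^j-\tau_j^0\xi_j=(\tau_j-\tau_j^0)\xi_j^+$, so (15) gives $\gamma_i\eta\ge\gamma_i\eta_{\tau^0}$. If $e$ were zero, then (16) and (13) would give

$$0=e_i\ge\gamma_i\eta_{\tau^0}(m)=-\frac{\gamma_i(1-\omega)}{\beta(\tau^0)}\sum_{j\in S}g_j(m)>0 .$$

So $e_l\ne0$ for some $l$, and this player is responsive.

We claim that $A_l\notin\operatorname{conv}\Gamma_l$. Put $\zeta_S=\max_{j\in S}\zeta_j$. By (15), $\eta$ is piecewise affine with pieces $\eta_a$, where $a_j=\tau_j^0$ for the players who are behind and $a_j=\tau_j$ for the others. By (12) and (10), $\eta$ vanishes on $[\zeta_S,\infty)$, and its slopes on $(-\infty,\zeta_S)$ are nonzero and of one sign.

Thus $\gamma_l\eta$ is monotone, and by (16) the compact set $\Gamma_l$ lies weakly on one side of $A_l$. If $A_l\in\Gamma_l$, then $\gamma_l\eta(A_l)=e_l\ne0$, so $A_l<\zeta_S$. Both one-sided derivatives of the bracket in (16) at $A_l$ are then nonzero and of the same sign, which is impossible at a maximum. This proves the claim.

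By Theorem 3.5, no sequence of equilibria with fixed $x_0$ and $T_n\to\infty$ has initial exposures converging to $(A_1,\dots,A_N)$. This is part 2. ∎

*Proof of Proposition 4.4.* The first claim follows from Lemma B.3 and Theorem 3.5. For the second, let $\kappa$ be the common value of the $\kappa_j$. By (14) and (16), $\kappa s+\tau_j\xi_j\le p$, with equality somewhere. Hence

$$d^j=\max_u\Big[u-\kappa s(u)-\frac{p(u)-\kappa s(u)}{\tau_j}\Big].$$

Since $p-\kappa s\ge0$, the right side is nondecreasing in $\tau_j$. A player $i$ with the smallest $r_i$ has the largest $\tau_i$. She therefore has the largest $d^i$, and the smallest $\xi_i$ at every $u$. So $\zeta_i=\zeta$, and Lemma B.3 applies again. ∎

*Proof of Theorem 4.5.* Here $\gamma_i\ge0$ and $\tau_j^0\le\tau_j$. There is a single limit profile, and $w^j=\max(\tau_j\xi_j,\tau_j^0\xi_j)$. By (15), for every $d$,

$$\eta(u)\ge\eta_{\tau^S}(u),\quad\text{with equality if }S\text{ is the set of players behind at }u.\tag{20}$$

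For $i\notin S$, (13) and Lemma B.2 give

$$\Phi_i^S(e)=\max_u\big[\gamma_i\eta_{\tau^S}(u)-\tfrac12(u-A_i)^2\big],\quad\text{attained only at }u=\alpha_i(\tau^S).\tag{21}$$

**Step 1: The limit problem is equivalent to (9).** Let $d$ solve the limit problem. Then $e_i\ge\Phi_i^S(e)$ for all $S\not\ni i$, by (16), (20) and (21). Let $u\in\Gamma_i$, and let $S$ be the set of players behind at $u$. Then $i\notin S$, and the same formulas give

$$e_i=\Phi_i^S(e),\qquad u=\alpha_i(\tau^S).\tag{22}$$

So $e$ solves (9).

Conversely, let $e$ solve (9). Where $i$ is not behind, (14), (20) and (21) give $y^i\le p$. Where $i$ is behind, $y^i<\kappa_is$. If $s>Np$ at some point, then $y^i<s/N$ there for every $i$, which is absurd. Hence $s\le Np$, and $y^i\le p$ everywhere.

Now let $S$ attain the $i$-th maximum in (9). At $u=\alpha_i(\tau^S)$, the right side of (14) is nonnegative. The left side is negative wherever $i$ is behind. So $i$ is not behind at $u$, and $y^i(u)=p(u)$. Thus $d$ solves the limit problem.

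**Step 2: Existence and uniqueness.** A solution exists by Lemma 3.3 and Theorem 3.5. Let $e$ and $e'$ be two solutions, labeled so that their sums satisfy $E\ge E'$. Let $u_i=\min\Gamma_i$ for the first solution. We show that $e_i\le e_i'$ by induction in order of decreasing $u_i$.

Let $S$ be the set of players behind at $u_i$ in the first solution. Each $j\in S$ has $u_j>u_i$, so $e_j-\kappa_jE\le e_j'-\kappa_jE'$. By (22),

$$e_i=\Phi_i^S(e)\le\Phi_i^S(e')\le e_i' .$$

Together with $E\ge E'$, this gives $e=e'$. The convergence statement follows from (22) and Theorem 3.5.

**Step 3: Ties are exceptional.** Fix $\rho$ and use $(\kappa,\tau,\tau^0)$ as parameters. This change of variables preserves null sets. Fix sets $S_l\not\ni l$ for $l\in\mathcal N$.

The linear system $e_l=\Phi_l^{S_l}(e)$ has coefficients that are rational in the parameters, and at $\kappa=0$ it reduces to $e=0$. Outside a null set it therefore has a unique solution, which is rational in the parameters.

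For $S\ne S_i$ with $i\notin S$, evaluate $(\Phi_i^S-\Phi_i^{S_i})/\gamma_i$ at this solution, after cancelling the factor $\gamma_i$. The result is a rational function whose value at $\kappa=0$ is

$$\sum_j\big(\mathbf 1_{j\in S_i}-\mathbf 1_{j\in S}\big)\Big(1-\frac{\tau_j^0}{\tau_j}\Big)\ell_{\tau_j}(\tau_i).$$

This is not identically zero, so the rational function vanishes only on a null set. There are finitely many choices of the sets, and $\{\gamma_i=0\}$ is also null. Hence ties in (9) occur only on a null set. ∎

*Proof of Theorem 4.6.* Let $d$ solve the limit problem for some limit profile. For $N=2$ we have $(1+\lambda_2)w^2=y^2-\lambda_2y^1$.

**Step 1: Player 2.** Suppose that $\zeta_1>\zeta_2$. At $\zeta=\zeta_1$ we have $w^1=0<w^2$. So $s>0$ and $y^1=\kappa_1s<s/2<y^2$ there. On $[\zeta,\infty)$, the function $y^2-y^1$ has slope $A_2-A_1\ge0$. Hence $y^1<y^2\le p$ on $[\zeta_1,\infty)$, which contradicts Lemma B.3.

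Thus $\zeta=\zeta_2$. By Lemma B.3, $e_2=0$, $\Gamma_2=\{A_2\}$ and $\zeta<A_2$. The equation $w^2(\zeta)=0$ becomes

$$\ell_{A_2}(\zeta)=\lambda_2y^1(\zeta).\tag{23}$$

**Step 2: Reduction to a broken line.** On $[\zeta_1,\infty)$, the function $y^1$ coincides with

$$v(u)=y^1(\zeta)+A_1(u-\zeta)^+-A_1^0(\zeta-u)^+ .$$

At $\zeta_1$ we have $w^1=0\ge w^2$, so $v(\zeta_1)=\kappa_1s(\zeta_1)\le0$. Since $A_1^0>0$, we get $v<0\le p$ on $(-\infty,\zeta_1)$. Hence $v\le p$ on $\mathbb R$, and $\{v=p\}=\Gamma_1$.

The function $q=\ell_{A_2}-\lambda_2p$ increases strictly on $(-\infty,A_2]$, from $-\infty$ to a positive value. Its zero there is $u_*$. By (23), $q(\zeta)\le0$, so $\zeta\le u_*$.

**Step 3: The case $A_1^0\ge A_1$.** Let $u\in\Gamma_1$.

- If $u>\zeta$, then $u=A_1$ by tangency, and $q(A_1)=(1+\lambda_2)w^2(A_1)>0$. So $u_*<A_1\le A_1^0$.
- If $u=\zeta$, then $q(\zeta)=0$ by (23), so $u=u_*$. Comparing the one-sided derivatives of $v$ and $p$ gives $A_1\le u_*\le A_1^0$.
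- If $u<\zeta$, then $u=A_1^0$ by tangency. So $A_1\le A_1^0<u_*$.

In each case $u$ is the median of $A_1$, $u_*$ and $A_1^0$.

**Step 4: The case $A_1^0<A_1$.** Now $v$ is the maximum of two lines through $(\zeta,y^1(\zeta))$. Both lie below $p$, and at least one touches it. Hence

$$y^1(\zeta)=\min\{\ell_b(\zeta):b\in\{A_1^0,A_1\}\},$$

and $\Gamma_1$ is the set of minimizing $b$.

By (23), $\zeta$ is the zero of the strictly increasing function $\ell_{A_2}-\lambda_2\min(\ell_{A_1^0},\ell_{A_1})$. At $m=(A_1+A_1^0)/2$, this function equals $\Delta/2$. So $m-\zeta$ has the sign of $\Delta$. Finally,

$$\ell_{A_1^0}(\zeta)-\ell_{A_1}(\zeta)=(A_1-A_1^0)(m-\zeta).$$

Therefore $\Gamma_1$ is $\{A_1\}$, $\{A_1^0\}$ or $\{A_1^0,A_1\}$, according as $\Delta$ is positive, negative or zero.

None of the contact sets found above depends on the limit profile or on $d$. Theorem 3.5 completes the proof. ∎

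## References

[1] S. Basak and D. Makarov. Competition among portfolio managers and asset specialization. Working paper, 2010.

[2] B. Bian and H. Zheng. Turnpike property and convergence rate for an investment model with general utility functions. *Journal of Economic Dynamics and Control* 51, 2015.

[3] A. Cohen and A. Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906, 2026.

[4] J. C. Cox and C.-F. Huang. A continuous-time portfolio turnpike theorem. *Journal of Economic Dynamics and Control* 16, 1992.

[5] J. Cvitanić and S. Malamud. Price impact and portfolio impact. *Journal of Financial Economics* 100, 201–225, 2011.

[6] P. H. Dybvig, L. C. G. Rogers and K. Back. Portfolio turnpikes. *Review of Financial Studies* 12, 1999.

[7] P. Guasoni, C. Kardaras, S. Robertson and H. Xing. Abstract, classic, and explicit turnpikes. *Finance and Stochastics* 18, 2014.

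[8] C.-F. Huang and T. Zariphopoulou. Turnpike behavior of long-term investments. *Finance and Stochastics* 3, 1999.

[9] D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. *Mathematical Finance* 29, 2019.

[10] J. Mossin. Optimal multiperiod portfolio policies. *Journal of Business* 41, 1968.

[11] A. Tanana. Relative performance criteria of multiplicative form in complete markets. arXiv:2303.07941, 2023.
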